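# The Complexity of Checking the Severity of Braess Paradox in Directed Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed net is *vulnerable* if, for some demand and some latency functions, closing edges lowers the latency at Wardrop equilibrium. This can be checked in polynomial time. In this paper, we ask whether one can also check if the latency can drop by a factor larger than $c$. We answer for every $c\ge1$ and every class of latency functions that contains the constants. If $c$ is below the worst-case factor of the four-node Wheatstone net, the problem is plain vulnerability. From that value on, it is NP-hard as long as some net exceeds $c$, even when every edge lies on a simple source–target path.

For arbitrary latencies the threshold is $2$. Moreover, on general $n$-node nets it is NP-hard to distinguish factor $2$ from factor $(1/2-\varepsilon)n$, although $n/2$ is the maximum possible. For polynomials with nonnegative coefficients and degree at most $d$, where $d\ge2$, the threshold is $2/(1+2^{-d})$. The same construction applies to acyclic two-terminal patterns that become simple and 3-connected when their terminals are joined: unless P = NP, the Wheatstone net is the only one whose $st$-embedding can be detected in polynomial time.

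## 1 Introduction

In a traffic network, a population of selfish agents moves from a source $s$ to a target $t$, and the latency of each edge grows with its load. Traffic settles at a Wardrop equilibrium [18], where all paths in use are shortest ones. Braess paradox [3] is the fact that closing some edges can make this equilibrium better for everybody.

The smallest example lives on the Wheatstone net $\mathcal W$, formed by the path $s\to u\to v\to t$ and the edges $s\to v$ and $u\to t$. With affine latencies, closing the *bridge* $u\to v$ can improve the latency by a factor $4/3$; with arbitrary latencies, by a factor $2$. Larger nets can be much worse. Roughgarden [17] proved that the largest factor on $n$ nodes is $\lfloor n/2\rfloor$, and Lin et al. [13] bounded it in terms of the number of closed edges.

When the latencies are part of the input, detecting the paradox is NP-hard [17]. Roughgarden also proposed to study the *vulnerable* nets, those on which some latencies produce the paradox, and the graph structure responsible for its severe forms. Vulnerability has turned out to be easy. It was characterized for undirected nets in [15], for *irredundant* directed nets (where every edge lies on a simple $st$-path) in [6], and for all directed nets in [4, 5], where it amounts to containing an $st$-embedding of $\mathcal W$. It can be checked in time $O(nm^2)$ [5], and even $O(m^2)$ [14]. Recently, Fiorenza, Gorla and Salvo gave algorithms that maintain it under edge additions [8] and edge removals [9].

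These algorithms give the same answer for a net that can lose at most a factor $2$ and for one that can lose a factor $n/2$. We study whether the two can be told apart. For a class $\mathcal L$ of latency functions that contains the constants, the *severity* $\beta_{\mathcal L}(G)$ is the supremum of the factors that closing edges of $G$ can gain, over all demands and all latencies in $\mathcal L$. Put

$$w_{\mathcal L}=\beta_{\mathcal L}(\mathcal W),\qquad M_{\mathcal L}=\sup_G\beta_{\mathcal L}(G).$$

Our main result (Theorem 9) classifies the problem "is $\beta_{\mathcal L}(G)>c$?" for every such class and every fixed $c\ge1$. It is polynomial for $c<w_{\mathcal L}$, NP-hard for $w_{\mathcal L}\le c<M_{\mathcal L}$, and trivial for $c\ge M_{\mathcal L}$. Hardness holds even on irredundant nets. For the usual classes, the hard range is as follows.

| Latencies | NP-hard range |
|---|---|
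| affine | empty |
| degree $\le d$, nonnegative coefficients, $d\ge2$ | $\dfrac{2}{1+2^{-d}}\le c<\dfrac1{1-d(d+1)^{-(d+1)/d}}$ |
| degree $\le4$, nonnegative coefficients | $32/17\le c<2.15\ldots$ |
| arbitrary | $c\ge2$ |

The vulnerability test estimates the severity within a factor $M_{\mathcal L}/w_{\mathcal L}$, and within $n/4$ for arbitrary latencies. We show that, unless P = NP, no polynomial algorithm achieves a constant smaller than the first factor, or improves the constant $1/4$ in the second. We also show that $\mathcal W$ is an exception among patterns (Section 6). For instance, subdividing its edge $s\to v$ once already makes the embedding problem NP-complete.

The known hardness results do not give this classification. That of [17] concerns fixed latencies, and holds already for $c=1$, where our problem is easy. It is NP-complete to decide whether a given edge lies on a simple $st$-path [5, 7, 10], and replacing that edge by a large severe net shows that the severity is hard to approximate. However, this bounds the severity of the negative instances only in terms of their size. It says nothing about a fixed $c$, about bounded-degree latencies, or about irredundant nets. We need negative instances that encode an arbitrary formula and yet are *no more severe than $\mathcal W$*.

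Our tool is a gadget with four new nodes that forces a choice between two edge removals. Stacking switches around a graph is an idea of Fortune, Hopcroft and Wyllie [10], and we apply it to the forbidden pairs of Gabow, Maheshwari and Osterweil [11]. Comparing two equilibria through their "light" edges follows [13, 17]. What is new is a switch whose effect on the severity can be computed exactly, for all latency classes at once, and does not accumulate when switches are stacked.

After the background in Section 2, we analyze the switch in Section 3 and use it to encode satisfiability in Section 4. Section 5 contains the results on severity, and Section 6 those on patterns. Section 7 concludes the paper. Some routine proofs are in the Appendix.

## 2 Preliminaries

A *net* $(G,s,t)$ is a directed multigraph with two distinct nodes $s$ and $t$; it has $n$ nodes and $m$ edges. Paths are always simple. We write $\mathrm{MIS}(G)$, for *maximal irredundant subnet*, to denote the union of the $st$-paths of $G$. The net is *irredundant* if $G=\mathrm{MIS}(G)$.

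**Definition 1.** A net $K$ *$st$-embeds* into $G$ if $G$ contains a subdivision of $K$, a path from $s$ to the source of this subdivision, and a path from its target to $t$. The two paths may have no edges. They are node disjoint, and each meets the subdivision only in the stated extreme.

A *flow* $f$ of value $r>0$ distributes $r$ units over the $st$-paths, and $f(e)$ is the resulting load of the edge $e$. A path or an edge is *used* if it carries a positive amount. A flow is *acyclic* if its used edges contain no cycle.

Every edge has a nonnegative, continuous and non-decreasing latency function $l_e$; we abbreviate $l_e(f(e))$ to $l_e(f)$. The latency of a path is the sum over its edges. A *Wardrop flow* uses only $st$-paths of minimum latency. If $G$ has an $st$-path, then Wardrop flows exist and all have the same latency, written $L(G,r,l)$ [2, 17].

**Definition 2.** A *latency class* is a set $\mathcal L$ of latency functions that contains all nonnegative constants. For $c\ge1$, a net $G$ is *$c$-vulnerable* for $\mathcal L$ if

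$$L(G,r,l)>c\cdot L(H,r,l)$$

for some $r>0$, some latencies $l_e\in\mathcal L$, and some subgraph $H$ that has an $st$-path. The *severity* $\beta_{\mathcal L}(G)$ is the least $c\ge1$ for which $G$ is not $c$-vulnerable.

Thus $G$ is $c$-vulnerable exactly when $\beta_{\mathcal L}(G)>c$. A net with at most one $st$-path has severity $1$. We omit $\mathcal L$ when it is the class of all latency functions, and call $G$ *vulnerable* if $\beta(G)>1$.

We rely on three published results.

- **(R1)** A net is vulnerable if and only if $\mathcal W$ $st$-embeds into it [4, 5]. This can be checked in time $O(m^2)$ [14].
- **(R2)** Every net satisfies $\beta(G)\le\lfloor n/2\rfloor$. For $k\ge1$, the $k$-th *Braess graph* $B_k$ is an acyclic irredundant net with $2k+2$ nodes, $O(k)$ edges and $\beta(B_k)=k+1$; moreover, $B_1=\mathcal W$ [17].
- **(R3)** For polynomial latencies with nonnegative coefficients and degree at most $d$, the total latency of a Wardrop flow is at most $\alpha_d=(1-d(d+1)^{-(d+1)/d})^{-1}$ times that of any flow of the same value [16].

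The following facts are standard (see [12, 13, 17]); proofs are recalled in the Appendix.

**Proposition 3.**

1. Let $f$ be a Wardrop flow, and let $\delta$ be the distance from $s$ for the lengths $l_e(f)$. Every used edge $e=(u,v)$ satisfies $l_e(f)=\delta(v)-\delta(u)$. Hence every $st$-path made of used edges has the equilibrium latency.
2. If $G$ has an $st$-path, then every demand and choice of latencies admit an acyclic Wardrop flow.
3. $L(G,r,l)$ is non-decreasing in $r$.
4. $\beta_{\mathcal L}(G)=\beta_{\mathcal L}(\mathrm{MIS}(G))$. If $K$ $st$-embeds into $G$, then $\beta_{\mathcal L}(K)\le\beta_{\mathcal L}(G)$.

## 3 A Switch Between Two Edge Removals

### 3.1 The Switch and Its Paths

An edge $(a,b)$ of a net is a *gate* if $a$ and $b$ are distinct, neither is the source or the target, and it is both the only edge leaving $a$ and the only edge entering $b$.

**Definition 4.** Let $(N,s',t')$ be a net with two node disjoint gates $e_0=(a_0,b_0)$ and $e_1=(a_1,b_1)$. The *switch* $S(N,e_0,e_1)$ is obtained by adding a new source $s$, a new target $t$, two nodes $x_0,x_1$ and, for $i\in\{0,1\}$, the six edges of the paths

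$$s\to x_i\to a_i\to s'\qquad\text{and}\qquad t'\to b_i\to x_{1-i}\to t .$$

```
   s ----> x0 ----> a0 ----> s' ----+
     \    /         |               |
       \/           | e0          N - e0
       /\           |               |
     v    v         v               |
   t <---- x1 <---- b0 <---- t' <---+
```
*Figure 1. The direct and the 0-crossing paths of a switch. The diagonals are $s\to x_1$ and $x_0\to t$. Exchanging the indices gives the 1-crossing paths.*

**Proposition 5.** The $st$-paths of $S(N,e_0,e_1)$ are exactly the following, for $i\in\{0,1\}$:

- the *direct* path $s\,x_i\,t$;
- the *short $i$-crossing* path $s\,x_i\,a_i\,b_i\,x_{1-i}\,t$;
- the *long $i$-crossing* paths $s\,x_i\,a_i\,Q\,b_i\,x_{1-i}\,t$, where $Q$ is an $s't'$-path of $N-e_i$.

No acyclic subgraph contains both a 0-crossing and a 1-crossing path.

*Proof.* An $s't'$-path of $N-e_i$ avoids $a_i$ and $b_i$, because $e_i$ is a gate. So all the listed paths are simple.

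Conversely, let $P$ be an $st$-path that starts with $s\,x_i$ and is not direct. Its third node is $a_i$, and its last edge is $x_{1-i}\to t$. The predecessor of $x_{1-i}$ is not $s$, so it is $b_i$. The only edges leaving $a_i$ go to $b_i$ and $s'$, and the only edges entering $b_i$ come from $a_i$ and $t'$. Hence $P$ is either short, or contains a subpath $Q$ from $s'$ to $t'$ that avoids $s,t,x_0,x_1,a_i,b_i$. Since $Q$ does not enter $s'$ or leave $t'$, it uses no new edge. So it lies in $N-e_i$.

Finally, an $i$-crossing path goes from $x_i$ to $x_{1-i}$, so crossing paths of both kinds close a cycle. ∎

### 3.2 The Severity of a Switch

**Proposition 6.** For every latency class $\mathcal L$,

$$\beta_{\mathcal L}\big(S(N,e_0,e_1)\big)=\max\big\{w_{\mathcal L},\ \beta_{\mathcal L}(N-e_0),\ \beta_{\mathcal L}(N-e_1)\big\}.$$

*Proof.* Let $G$ be the switch and $c$ the right-hand side. The two direct paths and one short crossing path form a subdivision of $\mathcal W$. If $N-e_i$ has an $s't'$-path, the long $i$-crossing paths give an $st$-embedding of $\mathrm{MIS}(N-e_i)$. Hence $\beta_{\mathcal L}(G)\ge c$ by Proposition 3(4).

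For the converse, fix a demand $r$, latencies in $\mathcal L$, and a subgraph $H$ with an $st$-path. Let $f$ and $g$ be acyclic Wardrop flows of $G$ and $H$, with latencies $L$ and $L^*$. We show that $L\le cL^*$.

Let $\gamma_i(f)$ and $\gamma_i(g)$ be the amounts sent on $i$-crossing paths. By Proposition 5, each flow uses at most one kind of crossing path. By symmetry we may assume

$$\gamma_1(f)=0,\qquad\text{and also }\gamma_1(g)=0\text{ if }\gamma_0(f)=0.\tag{1}$$

Name the four outer edges $p=(s,x_0)$, $p'=(s,x_1)$, $q=(x_1,t)$ and $q'=(x_0,t)$. By Proposition 5,

$$f(p)-f(q')=\gamma_0(f),\qquad g(p)-g(q')=\gamma_0(g)-\gamma_1(g).\tag{2}$$

Call an edge $e$ *light* if $f(e)\le g(e)$ and $g(e)>0$. If $e$ is not light, then $f(e)\ge g(e)$, with strict inequality unless $g(e)=0$. We use the following observation.

$(*)$ *If all edges of some $st$-path are light, then $L\le L^*$.*

Indeed, such a path has latency $L^*$ under $g$ by Proposition 3(1), and its latency under $f$ is no larger.

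Since $f$ and $g$ have the same value, one of $p,p'$ is light and one of $q,q'$ is light. This leaves three cases.

**Case 1: $p$ and $q'$ are light, or $p'$ and $q$ are light.** Then $(*)$ applies to a direct path.

**Case 2: $p$ and $q$ are light, while $p'$ and $q'$ are not.** We have

$$g(p)-g(q')\ \ge\ f(p)-f(q')\ \ge\ 0.$$

The left-hand side is positive: if $g(q')=0$ it equals $g(p)>0$, and otherwise the first inequality is strict. By (2), $\gamma_0(g)>0$. Hence $\gamma_1(g)=0$ and $\gamma_0(g)\ge\gamma_0(f)$. In particular, $(x_0,a_0)$ and $(b_0,x_1)$ are light.

In both flows, the 0-crossing traffic splits between $e_0$ and $(a_0,s')$, and no other traffic uses these edges. So one of them is light. If $e_0$ is light, $(*)$ applies to the short 0-crossing path.

Otherwise, let $r_f$ and $r_g$ be the amounts sent on long paths; then $r_f\le r_g$ and $r_g>0$. The six new edges shared by all long 0-crossing paths are light. Let $A_f\le A_g$ be their total latencies under $f$ and $g$. If $r_f=0$, then $(*)$ applies to any long path used by $g$.

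If $r_f>0$, the middle parts of the long paths form two flows in $N_0=N-e_0$, with the same loads as $f$ and $g$ on the edges of $N_0$. Every $s't'$-path of $N_0$ extends to an $st$-path through the six shared edges, and these edges belong to $H$. So the two flows are Wardrop flows of $N_0$ and of $H_0=H\cap N_0$, respectively. By the choice of $c$ and Proposition 3(3),

$$L=A_f+L(N_0,r_f,l)\le A_g+c\,L(H_0,r_f,l)\le c\big(A_g+L(H_0,r_g,l)\big)=cL^*.$$

**Case 3: $p'$ and $q'$ are light, while $p$ and $q$ are not.** Now

$$g(p)-g(q')\ \le\ f(p)-f(q')=\gamma_0(f).$$

If $g(p)=0$, the left-hand side is negative; otherwise the inequality is strict. So $\gamma_0(f)=0$ would give $\gamma_1(g)>0$ by (2), against (1). Hence $f$ uses a 0-crossing path. If $\delta$ is the distance from $s$ under $f$, Proposition 3(1) gives

$$l_p(f)=\delta(x_0)\le\delta(x_1)=L-l_q(f).\tag{3}$$

Suppose first that $g$ uses a 1-crossing path. This path contains both $p'$ and $q'$, so

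$$L\le\delta(x_0)+l_{q'}(f)\le\delta(x_1)+l_{q'}(f)\le l_{p'}(f)+l_{q'}(f)\le l_{p'}(g)+l_{q'}(g)\le L^*.$$

Suppose now that $\gamma_1(g)=0$. Since $g(p')$ and $g(q')$ are positive, $g$ uses both direct paths. We build an instance with demand $r$ on a copy of $\mathcal W$ with nodes $s,x_0,x_1,t$:

- $p$ and $q$ keep their latency functions;
- $p'$ and $q'$ get the constant latencies $l_{p'}(f)$ and $l_{q'}(f)$;
- the bridge $(x_0,x_1)$ gets the constant latency $\delta(x_1)-\delta(x_0)$.

All these functions belong to $\mathcal L$. Send the direct traffic of $f$ as before, and its crossing traffic over the bridge. The direct paths keep their latencies, and the third path has latency $L$ by (3). So this is a Wardrop flow of latency $L$.

Now close the bridge, and send $g(p)$ along $s\,x_0\,t$ and $g(p')$ along $s\,x_1\,t$. The load of $p$ is $g(p)$, and the load of $q$ is $g(p')\le g(q)$. As $p'$ and $q'$ are light, both paths have latency at most $L^*$. The Wardrop flow on these two internally disjoint paths has the same value, so it puts no more traffic than this on one of them. Its latency is therefore at most $L^*$. By the definition of $w_{\mathcal L}$, we get $L\le w_{\mathcal L}L^*\le cL^*$. ∎

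## 4 Graph-Theoretic Encoding of Satisfiability

### 4.1 Nets with Conflicts

Let $N$ be a net with a list of $h\ge1$ unordered pairs of distinct edges, called *conflicts*. A subnet is *conflict-free* if it contains no such pair. We turn $N$ into an ordinary net $\widehat N$.

First, replace every edge that occurs in $k$ conflicts by a path of $2k+1$ edges. The $k$ edges in even position are gates; assign one to each of the $k$ conflicts. In the resulting net $N^0$, every conflict owns two gates, and all these gates are node disjoint. For $j=1,\dots,h$, let $N^j$ be the switch built on $N^{j-1}$ with the two gates of the $j$-th conflict. This is well defined, since a switch adds no edge at the extremes of the other gates. Put $\widehat N=N^h$. It has $8h$ more nodes than $N$.

A *choice* $X$ consists of one gate from every conflict. For each switch, take the two three-edge paths of Definition 4 that pass through the extremes of its chosen gate. These join into an *entry path* $P_X$, from the source of $\widehat N$ to that of $N^0$, and an *exit path* $Q_X$, from the target of $N^0$ to that of $\widehat N$. The two are node disjoint. They meet $N^0$ only in its source, its target and the extremes of the gates in $X$.

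**Proposition 7.**

1. Every conflict-free subnet of $N$ $st$-embeds into $\widehat N$.
2. If $N$ is the union of its conflict-free $st$-paths, then $\widehat N$ is irredundant.
3. Suppose that every conflict-free subnet of $N$ has at most one $st$-path. Then so does $N^0-X$ for every choice $X$, and $\beta_{\mathcal L}(\widehat N)=w_{\mathcal L}$ for every latency class $\mathcal L$.

*Proof.* (1) Let $F$ be conflict-free. Every conflict has an edge outside $F$; let $X$ contain its gate on that edge. The subdivision of $F$ in $N^0$, together with $P_X$ and $Q_X$, is an $st$-embedding.

(2) By (1), every conflict-free $st$-path of $N$, once subdivided, extends to an $st$-path of $\widehat N$. These extensions cover $N^0$. Now consider a switch with gates $e_0,e_1$, and a conflict-free path through the edge of $N$ that carries $e_{1-i}$. The choice used to extend it must contain $e_i$. So the extension uses the six new edges of index $i$ of this switch.

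(3) The edges of $N$ that carry no gate of $X$ form a conflict-free subnet, and the $st$-paths of $N^0-X$ are the subdivisions of its $st$-paths. This proves the first claim. Removing a gate of another conflict commutes with building a switch. So Proposition 6, applied $h$ times from the outermost switch inwards, gives

$$\beta_{\mathcal L}(\widehat N)=\max\Big\{w_{\mathcal L},\ \max_X\beta_{\mathcal L}(N^0-X)\Big\}=w_{\mathcal L}.\qquad ∎$$

### 4.2 The Reduction

Let $K$ be an irredundant net that is not a single path. A *fork* of $K$ is a pair of distinct edges that leave the same node; $K$ has at least one. Let $\Phi$ be a 3-CNF formula.

For every fork $\{e,e'\}$ and every clause $C$ of $\Phi$, create a *bundle* of five parallel edges. Three are *literal edges*, one for each literal of $C$. The other two are *escape edges*, one for $e$ and one for $e'$. The net $N(K,\Phi)$ is the series composition of all the bundles, followed by $K$. Its conflicts are:

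- any two edges of the same bundle;
- two literal edges that carry complementary literals and lie in bundles of the same fork;
- an escape edge for $e$, and the edge $e$ of $K$.

Let $G(K,\Phi)$ be the net $\widehat N$ for $N=N(K,\Phi)$. It can be built in time polynomial in the sizes of $K$ and $\Phi$.

**Proposition 8.**

1. $G(K,\Phi)$ is irredundant.
2. If $\Phi$ is satisfiable, then $K$ $st$-embeds into $G(K,\Phi)$.
3. If $\Phi$ is unsatisfiable, then every conflict-free subnet of $N(K,\Phi)$ has at most one $st$-path, and $\beta_{\mathcal L}(G(K,\Phi))=w_{\mathcal L}$ for every latency class $\mathcal L$.

*Proof.* (1) An $st$-path $R$ of $K$ contains at most one edge of each fork. So every bundle has an escape edge that is not in conflict with $R$, and picking one per bundle extends $R$ to a conflict-free path. As $K$ is irredundant, these paths cover $K$. They also cover every escape edge: for the one for $e$ in a bundle of the fork $\{e,e'\}$, take $R$ through $e'$. Finally, replacing a single escape edge by a literal edge of the same bundle creates no conflict. We conclude by Proposition 7(2).

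(2) Fix a satisfying assignment. The whole of $K$, together with one true literal edge per bundle, is conflict-free. We conclude by Proposition 7(1).

(3) Let $F$ be a conflict-free subnet with an $st$-path. It has exactly one edge in each bundle. Suppose that it contains both edges of a fork. Then its edges in the bundles of this fork are literal edges, one per clause, and no two of them are complementary. So $\Phi$ is satisfiable, a contradiction. Hence at most one edge of $F$ leaves each node, and $F$ has only one $st$-path. We conclude by Proposition 7(3). ∎

## 5 Checking the Severity

### 5.1 Main Theorem

We say that an algorithm approximates the severity *within a factor* $\rho\ge1$ if it returns a number between $\beta_{\mathcal L}(G)/\rho$ and $\beta_{\mathcal L}(G)$.

**Theorem 9.** Fix a latency class $\mathcal L$ and a number $c\ge1$.

1. If $c<w_{\mathcal L}$, then a net is $c$-vulnerable for $\mathcal L$ if and only if it is vulnerable. This can be checked in time $O(m^2)$.
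2. If $w_{\mathcal L}\le c<M_{\mathcal L}$, then it is NP-hard to distinguish $\beta_{\mathcal L}(G)=w_{\mathcal L}$ from $\beta_{\mathcal L}(G)>c$, even for irredundant $G$.
3. If $c\ge M_{\mathcal L}$, then no net is $c$-vulnerable for $\mathcal L$.

Moreover, approximating $\beta_{\mathcal L}$ within a constant factor $\rho<M_{\mathcal L}/w_{\mathcal L}$ is NP-hard. If $M_{\mathcal L}$ is finite, the factor $M_{\mathcal L}/w_{\mathcal L}$ is achieved in time $O(m^2)$.

*Proof.* A net that is not vulnerable has severity $1$. A vulnerable net has severity at least $w_{\mathcal L}$, by (R1) and Proposition 3(4). This gives (1). It also shows that answering $1$ or $w_{\mathcal L}$, according to the vulnerability test, achieves the factor $M_{\mathcal L}/w_{\mathcal L}$. Part (3) is the definition of $M_{\mathcal L}$.

For (2), fix a net $K$ with $\beta_{\mathcal L}(K)>c$. By Proposition 3(4) we may take it irredundant, and it is not a single path. By Propositions 8 and 3(4), the irredundant net $G(K,\Phi)$ has severity larger than $c$ if $\Phi$ is satisfiable, and severity $w_{\mathcal L}$ otherwise.

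Finally, an approximation within a factor $\rho<M_{\mathcal L}/w_{\mathcal L}$ distinguishes the two cases of (2) for $c=\rho\,w_{\mathcal L}$. ∎

### 5.2 Arbitrary Latency Functions

By (R2), the class of all latency functions has $w=2$ and $M=\infty$. On nets with $n\ge4$ nodes, the vulnerability test approximates $\beta$ within a factor $n/4$.

**Theorem 10.** Consider the class of all latency functions, and fix $0<\varepsilon<1/4$.

1. Checking $c$-vulnerability is polynomial for $1\le c<2$, and NP-complete for every rational $c\ge2$.
2. It is NP-hard to distinguish $\beta(G)=2$ from $\beta(G)\ge(1/2-\varepsilon)n$. Hence it is NP-hard to approximate $\beta$ within a factor $(1/4-\varepsilon)n$.
3. For irredundant nets, it is NP-hard to distinguish $\beta(G)=2$ from $\beta(G)\ge n^{1-\varepsilon}$.

*Proof.* (1) follows from Theorem 9, except for membership in NP, which is proved in the Appendix.

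(2) Let $N$ consist of one bundle per clause, without escape edges, in series with $B_k$. Keep only the first two kinds of conflict. If $\Phi$ is unsatisfiable, $N$ has no conflict-free $st$-path, so $\beta(\widehat N)=2$ by Proposition 7(3). Otherwise $B_k$ $st$-embeds into $\widehat N$, so $\beta(\widehat N)\ge k+1$.

No edge of $B_k$ occurs in a conflict. So $\widehat N$ has $n=n_0+2k+2$ nodes, where $n_0$ is polynomial in the size of $\Phi$ and independent of $k$. For $k=\lceil n_0/\varepsilon\rceil$, we get $k+1=(n-n_0)/2\ge(1/2-\varepsilon)n$.

(3) In $B_k$, replace the edges leaving each node of out-degree larger than $2$ by a binary out-tree whose last edges play the role of the original ones. The resulting net $K$ is irredundant and has $O(k)$ nodes and $O(k)$ forks. Giving latency $0$ to the other tree edges shows that $\beta(K)\ge k+1$.

If $\Phi$ has $\mu$ clauses, then $G(K,\Phi)$ has $n=O(k\mu^2)$ nodes. For $k=\mu^{\lceil3/\varepsilon\rceil}$ and $\mu$ large enough, $k\ge n^{1-\varepsilon}$. Proposition 8 concludes the proof. ∎

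### 5.3 Polynomial Latency Functions

Let $\mathcal P_d$ be the class of polynomials with nonnegative coefficients and degree at most $d$, where $d\ge1$. We compute the two thresholds of Theorem 9.

**Proposition 11.** We have $w_{\mathcal P_d}=2/(1+2^{-d})$ and $M_{\mathcal P_d}=\alpha_d$. The two values coincide only for $d=1$.

*Proof.* Take $\mathcal W$ with demand $1$, latency $x^d$ on $s\to u$ and $v\to t$, latency $0$ on the bridge, and latency $1$ on the other two edges. Closing the bridge lowers the equilibrium latency from $2$ to $1+2^{-d}$.

For the matching upper bound, let $f$ and $g$ be Wardrop flows of value $r$ of $\mathcal W$ and of a subgraph, with latencies $L>L^*$. Identify $u,v$ with $x_0,x_1$. The case analysis of Proposition 6 applies, with $s\,u\,v\,t$ as the only crossing path. Cases 1 and 2 produce a path of light edges, so we are in Case 3. Thus $p'$ and $q'$ are light, $f$ uses the bridge, and $g$ uses both direct paths.

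Put $A=l_p(f)$, $B=l_q(f)$, $y=g(p)/r$ and $z=g(q)/r$. Then $A+B\le L$ and $y+z\ge1$. Since $f(p)\le r$, we have $l_p(g)\ge y^dA$. Moreover, $l_{q'}(g)\ge l_{q'}(f)\ge L-A$. Adding these inequalities gives $L-L^*\le A(1-y^d)$; symmetrically, $L-L^*\le B(1-z^d)$. By the inequality of the means and the convexity of $x^d$,

$$L-L^*\le\sqrt{AB}\,\sqrt{(1-y^d)(1-z^d)}\le\frac L2\Big(1-\frac{y^d+z^d}2\Big)\le\frac L2\,(1-2^{-d}).$$

Hence $L\le 2L^*/(1+2^{-d})$.

A Wardrop flow of a subgraph is a flow of the whole net, so (R3) gives $M_{\mathcal P_d}\le\alpha_d$. For the converse, we arrange copies of Pigou's example in layers. Fix integers $0<a<b$, and take node disjoint edges $e_{ij}$ for $0\le i,j<b$. Give $e_{ij}$ latency $x^d$ if $(i+j)\bmod b<a$, and latency $1$ otherwise. Add edges of latency $0$:

- from $s$ to the tail of every $e_{i0}$;
- from the head of every $e_{ij}$ to the tail of every $e_{i',j+1}$;
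- from the head of every $e_{i,b-1}$ to $t$.

With demand $a$, a flow that loads every $x^d$-edge with one unit gives every $st$-path latency $b$, so it is a Wardrop flow. Closing the connections with $i\ne i'$ leaves $b$ internally disjoint paths. At equilibrium each carries $\lambda=a/b$ and has latency $b(1-\lambda+\lambda^{d+1})$. Hence

$$M_{\mathcal P_d}\ge\sup_{0<\lambda<1}\frac1{1-\lambda+\lambda^{d+1}}=\alpha_d .$$

The supremum is attained only at $\lambda=(d+1)^{-1/d}$, whereas $w_{\mathcal P_d}$ is the value at $\lambda=1/2$. These points coincide only for $d=1$. ∎

## 6 Checking Patterns Other than $\mathcal W$

A *pattern* is an acyclic irredundant net. By (R1), a vulnerability test detects $st$-embeddings of the pattern $\mathcal W$. In an acyclic net, every fixed pattern can be detected in polynomial time [7, 10]. We now show that, once cycles are allowed, few patterns can be tractable. The version of the problem without source and target, studied in [1, 10], is a different one, and our results do not address it.

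**Definition 12.** A *Wheatstone ladder* consists of an $st$-path, the *spine*, and of pairwise node disjoint edges between nodes of the spine, the *rungs*, such that:

- along the spine, the start of each rung precedes the ends of all rungs;
- every rung crosses at most one other rung, where two rungs *cross* if one of them both starts and ends earlier than the other.

**Theorem 13.** Let $K$ be a fixed pattern that $st$-embeds into no Wheatstone ladder. Deciding whether $K$ $st$-embeds into a given net is NP-complete, and is NP-hard even on irredundant nets.

*Proof.* Membership in NP is clear. A single path is a ladder, so $K$ is not one, and $G=G(K,\Phi)$ is defined. By Proposition 8, it suffices to show that $K$ does not $st$-embed into $G$ when $\Phi$ is unsatisfiable.

Suppose that it does. Let $D$ be the subdivision of $K$ together with its two connecting paths. Then $D$ is acyclic and is a union of $st$-paths. By Proposition 5, in the outermost switch all these paths are direct or $i$-crossing, for a single $i$. Choose the gate $e_i$. The middle parts of the long paths form an acyclic union of source–target paths of $N^{h-1}-e_i$, so we can repeat the argument on the next switch. Once no long path remains, we choose the other gates arbitrarily.

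We obtain a choice $X$ such that every edge of $D$ is of one of three kinds:

- an edge of $P_X$ or $Q_X$;
- an edge of a source–target path of $N^0-X$;
- one of the edges $(s,x_{1-i})$, $(x_i,t)$ and $e_i$ of a switch whose chosen gate is $e_i$.

By Propositions 8(3) and 7(3), $N^0-X$ has at most one source–target path. Join $P_X$ to $Q_X$ by this path, or by a fresh edge if there is none, and take the result as a spine. The edges of the third kind are then rungs, and the only crossings are between $(s,x_{1-i})$ and $(x_i,t)$ in the same switch (Figure 1). So $D$ lies in a Wheatstone ladder, a contradiction. ∎

The exceptional patterns have a very restricted shape.

**Proposition 14.** A pattern that $st$-embeds into a Wheatstone ladder is itself a Wheatstone ladder, except that one rung, which crosses no other, may be subdivided.

*Proof.* Let $D$ be a nonempty union of $st$-paths of a ladder. Each of these paths uses at most one rung. If $D$ contains the spine, it is a ladder. Otherwise, $D$ consists of some rungs, of the spine up to their last start, and of the spine from their first end.

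Let $R$ be the rung of $D$ that starts last, and take the $st$-path through $R$ as the new spine. Every rung of $D$ that ends before $R$ crosses $R$. So there is at most one such rung $R'$, and it crosses no other. If $R'$ exists, extend it along the old spine up to the end of $R$. The starts and the ends of the rungs other than $R$ keep their order. Hence $D$ has the stated form.

This form is preserved when the two connecting paths of an $st$-embedding are dropped and the subdivision nodes are suppressed. Indeed, the extremes of the rungs have out-degree or in-degree $2$, so they are nodes of the pattern. ∎

Call a pattern with at least four nodes *irreducible* if adding an edge between $s$ and $t$ and forgetting the directions gives a simple 3-connected graph. For $\mathcal W$, this graph is the complete graph on four nodes.

**Corollary 15.** Detecting an $st$-embedding of a fixed pattern $K$ is NP-complete, and is NP-hard even on irredundant nets, in each of the following cases.

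1. $K$ is irreducible and different from $\mathcal W$.
2. $K$ is $\mathcal W$ with the edge $s\to v$ subdivided once.
3. $K$ has a path, possibly without edges, from a node of in-degree at least $2$ to a node of out-degree at least $2$.

*Proof.* By Theorem 13, it suffices to show that $K$ does not have the form of Proposition 14.

(1) Suppose that $K$ is irreducible and has this form. Then no rung is subdivided, and every node of the spine is an extreme of a rung. The rung from $s$ ends at some $v\ne t$, and the rung into $t$ starts at some $u\ne s$. These two cross, so they cross no other rung. Hence every other rung starts after $u$ and ends before $v$, and $\{u,v\}$ separates $\{s,t\}$ from all remaining nodes. By 3-connectivity there are no remaining nodes, and $K=\mathcal W$.

(2) The spine must contain every node of in-degree or out-degree $2$, so it is $s\,u\,v\,t$. The subdivided rung then crosses $u\to t$.

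(3) In the form of Proposition 14, all nodes of out-degree $2$ strictly precede all nodes of in-degree $2$ along the spine, and no larger degree occurs. ∎

## 7 Conclusions

In this paper, we have located the boundary between the easy and the hard questions about the worst-case severity of Braess paradox on a directed net. For every latency class that contains the constants, it lies at the severity of the Wheatstone net. Below this value, the static and dynamic algorithms of [5, 8, 9, 14] answer the quantitative question as they are. From this value on, every nontrivial threshold is NP-hard. Unless P = NP, no such threshold can be checked by a polynomial static algorithm, or maintained with polynomial preprocessing and update time.

For patterns, the classification is complete in the irreducible case, but not in general. We do not know whether all patterns that embed into Wheatstone ladders are tractable; a natural first case is $\mathcal W$ with its bridge replaced by a second copy of $\mathcal W$, attached by two edges. Our switch also relies on directed cycles and does not preserve planarity, so the results do not cover acyclic, planar or undirected nets.

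## References

1. J. Bang-Jensen, F. Havet, A. K. Maia. Finding a subdivision of a digraph. *Theoretical Computer Science* 562, 2015.
2. M. Beckmann, C. B. McGuire, C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.
3. D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12, 1968.
4. P. Cenciarelli, D. Gorla, I. Salvo. Inefficiencies in network models: a graph-theoretic perspective. *Information Processing Letters* 131, 2018.
5. P. Cenciarelli, D. Gorla, I. Salvo. A polynomial-time algorithm for detecting the possibility of Braess paradox in directed graphs. *Algorithmica* 81, 2019.
6. X. Chen, Z. Diao, X. Hu. Network characterizations for excluding Braess's paradox. *Theory of Computing Systems* 59, 2016.
7. A. Deligkas, R. Meir. Directed graph minors and serial-parallel width. *MFCS*, 2018. arXiv:1711.01806.
8. D. Fiorenza, D. Gorla, I. Salvo. An incremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2609.24719, 2026.
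9. D. Fiorenza, D. Gorla, I. Salvo. A decremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2610.06373, 2026.
10. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.
11. H. N. Gabow, S. N. Maheshwari, L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2, 1976.
12. M. A. Hall. Properties of the equilibrium state in transportation networks. *Transportation Science* 12, 1978.
13. H. Lin, T. Roughgarden, É. Tardos, A. Walkover. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM Journal on Discrete Mathematics* 25, 2011.
14. A. Matsubayashi, Y. Saito. A faster algorithm for recognizing directed graphs invulnerable to Braess's paradox. *ATMOS*, OASIcs 115, 2023.
15. I. Milchtaich. Network topology and the efficiency of equilibrium. *Games and Economic Behavior* 57, 2006.
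16. T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67, 2003.
17. T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *Journal of Computer and System Sciences* 72, 2006.
18. J. G. Wardrop. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers*, Part II, 1952.

## Appendix: Omitted Proofs

*Proof of Proposition 3.* (1) A used edge lies on a shortest $st$-path, and prefixes of shortest paths are shortest.

(2) By (1), all edges of a cycle of used edges have latency $0$. Subtract the minimum load along the cycle. No latency changes, since latency functions are nonnegative and non-decreasing. Repeat until the edges with positive load form an acyclic graph. The loads then decompose into $st$-paths, which are all shortest by (1).

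(3) Let $f$ and $g$ be Wardrop flows of values $r<r'$, with latencies $L$ and $L'$. The Wardrop conditions and the monotonicity of the latency functions give

$$(r'-r)L\le\sum_e\big(g(e)-f(e)\big)\,l_e(f)\le\sum_e\big(g(e)-f(e)\big)\,l_e(g)\le(r'-r)L'.$$

(4) A subgraph $H$ has the same $st$-paths as $H\cap\mathrm{MIS}(G)$, which gives the first claim. For the second, take an instance on $K$ with equilibrium latency $L$. Put each latency function on the first edge of the corresponding path of the subdivision. Give latency $0$ to the other edges of the $st$-embedding, and the constant latency $L+1$ to all remaining edges of $G$. A Wardrop flow of $K$ becomes one of $G$, with the same latency. Every subgraph of $K$, subdivided and joined to the two connecting paths, becomes a subgraph of $G$ with the same equilibrium latency. ∎

*Proof of membership in NP in Theorem 10(1).* Discard the nodes that are not reachable from $s$, and answer no if $t$ is among them. Guess two acyclic sets of edges $F$ and $F'$ and, for every edge $e$, one of the relations $f_e<g_e$, $f_e=g_e$ and $f_e>g_e$. Then check whether the following system in the unknowns $f_e,g_e,a_e,b_e,\delta(v),\delta'(v)$ is feasible:

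- $f$ and $g$ are edge flows from $s$ to $t$ of the same positive value, with supports $F$ and $F'$, and they obey the guessed relations;
- $a_e,b_e\ge0$, with $a_e\le b_e$ whenever $f_e\le g_e$, and $a_e\ge b_e$ whenever $f_e\ge g_e$;
- $\delta(v)-\delta(u)\le a_e$ for every edge $e=(u,v)$, with equality on $F$;
- $\delta'(v)-\delta'(u)=b_e$ for every edge $e=(u,v)$ of $F'$;
- $\delta(s)=\delta'(s)=0$ and $\delta(t)>c\,\delta'(t)$.

After the guess, this is a rational system of weak and strict linear inequalities, so the check takes polynomial time.

If $G$ is $c$-vulnerable, then acyclic Wardrop flows of $G$ and $H$, with their edge latencies and distances, give a solution by Proposition 3. Conversely, given a solution, choose for each edge a continuous, nonnegative, non-decreasing function through $(f_e,a_e)$ and $(g_e,b_e)$. Since their supports are acyclic, $f$ and $g$ decompose into $st$-paths. Then $f$ is a Wardrop flow of $G$ with latency $\delta(t)$, and $g$ is a Wardrop flow of the subgraph $F'$ with latency $\delta'(t)$. So $G$ is $c$-vulnerable. ∎
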